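# Left-Sided Omega Scaling Beyond Square Matrices: Sharp Worst-Case Bounds and Unsolvability by Radicals

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** $\kappa,\omega$-condition numbers, row scaling, block diagonal preconditioning, LSQR, lower bounds, Galois groups

**AMS subject classifications:** 15A12, 65F08, 65F10, 65F35, 12F10

## Abstract

Ghadimi, Jung, Sujanani, Torregrosa-Belén and Wolkowicz recommend choosing diagonal and block diagonal preconditioners by minimizing the $\omega$-condition number. For a square matrix, the resulting left scaling is explicit and at worst squares the best attainable $\kappa$-condition number. We determine how far these two properties extend to overdetermined matrices $A\in\mathbb R^{m\times n}$.

Fix $\sigma>1$ and let $\beta=(\sigma-1)^2/(4(\sigma+1))$. If some left block diagonal scaling of $A$ has $\kappa\le\sigma$, then the $\omega$-optimal scaling with the same blocks has $\kappa\le\beta n+2\sigma$. On consistent systems, in exact arithmetic, LSQR then reduces the scaled residual by a factor $\varepsilon$ within
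$$(1+o(1))\,(\beta n)^{2/3}\log^{1/3}(1/\varepsilon)$$
iterations, where $n\to\infty$, $\varepsilon\le1/2$ and $\log(1/\varepsilon)=o(n)$. Both bounds are asymptotically attained, constants included, by diagonal scaling of $2n\times n$ matrices with $\kappa(A)\le\sigma$. Without preconditioning, these matrices need only $O(\log(1/\varepsilon))$ iterations.

We also answer the question of those authors on an explicit formula for the optimal left block scaling. For two row blocks we give a formula and show that it is $\kappa$-optimal as well. For three row blocks there is no formula in radicals. This remains true if roots of all polynomials of degree below a bound exponential in $n$ are allowed.

## 1 Introduction

A preconditioner is usually selected by minimizing a quantity that stands in for the cost of an iterative solver. For $M\succ0$ of order $n$, two such quantities are
$$\kappa(M)=\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)},\qquad \omega(M)=\frac{\operatorname{tr}(M)/n}{\det(M)^{1/n}}.$$
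The recent study [10] gives two reasons for preferring $\omega$. Its minimizers tend to have explicit formulae, and in experiments they lead to fewer iterations of conjugate gradients (CG) and LSQR.

For one of the problems in [10], neither property is established. Let $A\in\mathbb R^{m\times n}$ have full column rank and row blocks $\bar A_1,\dots,\bar A_\ell$, each of full row rank. The left-sided problem is
$$\min\ \big\{\omega\big((EA)^TEA\big):\ E=\operatorname{Blkdiag}(E_1,\dots,E_\ell)\big\}.\tag{1.1}$$
Blocks of one row give diagonal scaling. For square $A$, one solves (1.1) by orthonormalizing the rows of each block. For $m>n$, a nonlinear optimality equation is derived in [10, Section 3.3.2], and its explicit solution is left open.

This work has two parts.

(i) We find the asymptotically exact worst case of the solution of (1.1), measured by $\kappa$ and by LSQR iterations.

(ii) We find the number of blocks at which explicit formulae cease to exist.

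### 1.1 Main Contributions

Write $\kappa(A)=\kappa(A^TA)^{1/2}$. We call $A$ *$\sigma$-scalable* if $\kappa(E_0A)\le\sigma$ for some $E_0$ with the block structure in (1.1). This holds in particular if $\kappa(A)\le\sigma$. Throughout, $\sigma>1$ is fixed and
$$s=\frac{\sigma+1}2,\qquad w=\frac{\sigma-1}2,\qquad \beta=\frac{w^2}{2s}=\frac{(\sigma-1)^2}{4(\sigma+1)}.\tag{1.2}$$

First, the supremum of $\kappa(EA)$ over $\sigma$-scalable $A$ with $n$ columns and $\omega$-optimal $E$ is $(\beta+o(1))n$ (Theorem 2.5). Thus $\omega$-optimal scaling can make a matrix arbitrarily ill-conditioned, however close $\sigma$ is to one.

Second, the solver pays for this loss. For consistent systems in exact arithmetic, the worst-case LSQR iteration count is asymptotic to $(\beta n)^{2/3}\log^{1/3}(1/\varepsilon)$, whenever $\varepsilon\le1/2$ and $\log(1/\varepsilon)=o(n)$ (Theorem 2.7). For example, there is a system with $n=10^6$ and $\kappa(A)\le3$ that LSQR solves to tolerance $10^{-8}$ in at most $28$ iterations. After $\omega$-optimal row scaling it needs at least $10{,}000$.

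Finally, two blocks admit a closed form that minimizes both $\omega$ and $\kappa$ (Theorem 3.1). For three blocks and $n=4d\ge16$, we construct rational matrices whose optimal scaling cannot be obtained from radicals and roots of polynomials of degree less than the Fibonacci number $F_{d+1}$ (Theorem 3.4).

In all of our lower-bound examples a nonsingular optimal $E$ exists and solves the equation of [10]. Section 2 contains the worst-case bounds, and Section 3 treats explicit formulae. The standard results that we use are stated in Appendix A.

### 1.2 Background; Preliminaries

The measure $\omega$ comes from Dennis and Wolkowicz [6]. Kaporin [13] used it to bound the convergence of CG. When $\omega$ is a constant larger than one, his bound takes effect only after $\Omega(n)$ iterations.

For square matrices, van der Sluis [22] showed that row normalization gives $\kappa\le\sqrt n\,\sigma$, and Demmel [5] treats the block analogue. Jambulapati, Li, Musco, Sidford and Tian [12] proved the dimension-free bound $\kappa\le\sigma^2$. Algorithms that minimize $\kappa$, or its Frobenius version, over scalings are given in [7, 12].

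For $m>n$, the diagonal case of (1.1) is D-optimal design on the normalized rows, and Lemma 2.1 below is a form of the Kiefer–Wolfowitz equivalence theorem [14]. That theorem readily gives the cruder bound $\kappa(EA)\le\sigma n$. Combined with the trace argument of Spielman and Woo [20], which builds on Axelsson and Lindskog [2], it also gives $O(n^{2/3}\log(1/\varepsilon))$ iterations. To our knowledge, the lower bounds below and the sharp forms of the upper bounds are new. Our examples use the rank-one decomposition of Sturm and Zhang [21] and a tridiagonal matrix of the kind used in lower bounds for first-order methods [16].

The dual of (1.1) is a minimum-volume ellipsoid problem, which is known to have a closed form for two concentric ellipsoids [1]. Theorem 3.1 is the counterpart for two subspaces. Its $\kappa$-optimality claim is due to Eisenstat, Lewis and Schultz [9] in the square case.

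Galois obstructions in optimization go back to Bajaj [3]. Models that permit roots of bounded degree are studied in [4, 8]. Large algebraic degrees are known for semidefinite programs [17] and for other log-determinant problems [15]. Our contribution here is an alternating group of exponential degree with only three blocks.

#### 1.2.1 Notation

We assume $n\ge2$. We write $e_i$ for the unit vectors, $\oplus$ for the direct sum, and $\|x\|_G^2=x^TGx$. The row space of $\bar A_j$ is $V_j$, and $P_j$ is the orthogonal projector onto it. The matrices $(EA)^TEA$ form the closed convex cone
$$\mathcal C=\Big\{\textstyle\sum_jX_j:\ X_j\succeq0,\ \operatorname{range}X_j\subseteq V_j\Big\}.$$
Hence $A$ is $\sigma$-scalable if and only if some $H\in\mathcal C$ satisfies $I\preceq H\preceq\sigma^2I$. In (1.1) we allow singular $E$ as long as $EA$ has full column rank, so that the minimum is attained.

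## 2 Left-Sided $\omega$-Optimal Preconditioning in the Worst Case

We first characterize the possible pairs of Gram matrices before and after scaling. We then derive one upper estimate and one construction, and apply both to $\kappa$ and to LSQR.

### 2.1 Optimality Conditions

**Lemma 2.1.** *The minimizers of $\omega$ over the positive definite matrices in $\mathcal C$ are the positive multiples of a unique $G_*$ with $\operatorname{tr}G_*=n$. A positive definite $G\in\mathcal C$ equals $G_*$ if and only if*
$$\operatorname{tr}G=n,\qquad \bar A_j(I-G^{-1})\bar A_j^T\succeq0\quad\forall j.\tag{2.1}$$
*In particular,*
$$\operatorname{tr}(G_*^{-1}H)\le\operatorname{tr}H\qquad\forall H\in\mathcal C.\tag{2.2}$$
*If $G=(EA)^TEA$ with $E$ nonsingular, then (2.1) is equivalent to*
$$\bar A_j(I-G^{-1})\bar A_j^T=0\quad\forall j.\tag{2.3}$$

*Proof.* The function $\phi(G)=\operatorname{tr}G-\log\det G$ is strictly convex and has compact sublevel sets. It therefore has a unique minimizer $G_*$ on $\mathcal C$. Moreover, $\min_{c>0}\phi(cG)=n+n\log\omega(G)$, attained when $\operatorname{tr}(cG)=n$. This proves the first claim.

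Optimality over a convex cone means that $\langle I-G^{-1},H\rangle\ge0$ for all $H\in\mathcal C$, with equality at $H=G$. This gives (2.1) and (2.2). The last claim follows from
$$\operatorname{tr}G-n=\sum_j\big\langle E_j^TE_j,\ \bar A_j(I-G^{-1})\bar A_j^T\big\rangle.\qquad\square$$

Equation (2.3) is the equation of [10, Section 3.3.2], normalized to trace $n$.

**Theorem 2.2 (Characterization of attainable pairs).** *Let $G,H\succ0$ have order $n$, with $\operatorname{tr}G=n$. There exist $A$ with $A^TA=H$ and a nonsingular $\omega$-optimal $E$ with $(EA)^TEA=G$ if and only if*
$$\operatorname{tr}(G^{-1}H)=\operatorname{tr}H.$$
*In that case one can take $m=2n$ and blocks of one row.*

*Proof.* Necessity follows by summing the traces in (2.3).

For sufficiency, put $Z=I-G^{-1}$, so that $\langle Z,G\rangle=\langle Z,H\rangle=0$. Choose $t\in(0,1)$ so small that $M_1=G-tH$ and $M_2=H-tG$ are positive definite. Each $M_i^{1/2}ZM_i^{1/2}$ has trace zero.

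A symmetric matrix of trace zero is orthogonally similar to one with zero diagonal. To see this, choose a unit vector on which its quadratic form vanishes and continue in the orthogonal complement. Hence there are orthogonal $O_i$ such that $B_i=O_iM_i^{1/2}$ satisfies $\operatorname{diag}(B_iZB_i^T)=0$. Set
$$A=\frac1{\sqrt{1-t^2}}\begin{bmatrix}\sqrt t\,B_1\\ B_2\end{bmatrix},\qquad E=t^{-1/2}I_n\oplus t^{1/2}I_n.$$
Then
$$A^TA=\frac{tM_1+M_2}{1-t^2}=H,\qquad (EA)^TEA=\frac{M_1+tM_2}{1-t^2}=G.$$
Every row $a^T$ of $A$ is nonzero and satisfies $a^TZa=0$, which is (2.3). $\square$

### 2.2 An Upper Estimate and a Matching Construction

**Lemma 2.3.** *Let $A$ be $\sigma$-scalable and let $u_1,\dots,u_k$ be orthonormal. Then*
$$\sum_{i=1}^k\sqrt{(u_i^TG_*u_i)(u_i^TG_*^{-1}u_i)}\ \le\ \beta n+\sigma k.\tag{2.4}$$

*Proof.* Choose $H\in\mathcal C$ with $I\preceq H\preceq\sigma^2I$. Let $g_i$ be the eigenvalues of $G_*$, and let $h_i$ be the diagonal entries of $H$ in a corresponding orthonormal eigenbasis. Then $\sqrt{h_i}\in[1,\sigma]=[s-w,s+w]$. Define
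$$\nu_i=\frac{h_i}{g_i}+s^2g_i-h_i-s^2.$$
By (2.2) and $\operatorname{tr}G_*=n$, we have $\sum_i\nu_i\le0$. By the arithmetic-geometric mean inequality,
$$\nu_i\ge-(\sqrt{h_i}-s)^2\ge-w^2.$$
Hence $\sum_{i\in J}\nu_i\le(n-k)w^2$ for every set $J$ of $k$ indices. Since $1\le h_i\le\sigma^2$ and $s^2-w^2=\sigma$,
$$\sum_{i\in J}\Big(\frac1{g_i}+s^2g_i\Big)\le(n-k)w^2+k(\sigma^2+s^2)=2s(\beta n+\sigma k).$$
By Ky Fan's maximum principle, the same bound holds for $\sum_iu_i^T(G_*^{-1}+s^2G_*)u_i$. Each term of this sum is at least $2s$ times the corresponding term of (2.4). $\square$

Conversely, a small block that nearly uses up the allowance $\beta n$ can be placed inside $G_*$.

**Lemma 2.4.** *Let $S\succ0$ have order $p<n$, and put $\tau=(\operatorname{tr}S\cdot\operatorname{tr}S^{-1})^{1/2}$. Suppose that*
$$\frac{(\tau-sp)^2}{n-p}\ \le\ 2s\tau-(1+s^2)p\ \le\ w^2(n-p-1).\tag{2.5}$$
*Then there is $A\in\mathbb R^{2n\times n}$ with $\kappa(A)\le\sigma$ and a nonsingular $\omega$-optimal diagonal scaling, such that*
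$$A^TA=I_p\oplus H',\qquad G_*=cS\oplus G'$$
*for some $c>0$ and diagonal $H',G'$. Condition (2.5) holds for all large $n$ if $p=o(n)$ and $\tau/n\to\alpha\in(0,\beta)$.*

*Proof.* Consider the polytope
$$\Big\{v\in[-w,w]^{n-p}:\ \textstyle\sum_iv_i=sp-\tau\Big\}.$$
By (2.5) it contains a constant vector, whose squared norm is the left side of (2.5). A vertex has at most one coordinate different from $\pm w$, so its squared norm is at least the right side. The polytope is connected, so it contains $v$ with $\|v\|^2=2s\tau-(1+s^2)p$.

Put $a_i=s+v_i\in[1,\sigma]$, so that $\sum_ia_i=sn-\tau$. Put $c=\tau/(s\operatorname{tr}S)$, so that $\operatorname{tr}(cS)=\tau/s$ and $\operatorname{tr}((cS)^{-1})=s\tau$. Define
$$G=cS\oplus\operatorname{Diag}(a_i/s),\qquad H=I_p\oplus\operatorname{Diag}(a_i^2).$$
Then $I\preceq H\preceq\sigma^2I$, $\operatorname{tr}G=n$, and
$$\operatorname{tr}(G^{-1}H)=s\tau+s\sum_ia_i=s^2n,$$
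$$\operatorname{tr}H=p+s^2(n-p)+2s(sp-\tau)+\|v\|^2=s^2n.$$
Theorem 2.2 now supplies $A$.

For the last claim, divide (2.5) by $n$. The three limits satisfy $\alpha^2<2s\alpha<w^2$, because $\alpha<\beta<2s$. $\square$

### 2.3 The $\kappa$-Condition Number

**Theorem 2.5 (Sharp worst-case conditioning).**

1. *If $A$ is $\sigma$-scalable, with any number of rows and any block structure, then every $\omega$-optimal $E$ satisfies $\kappa(EA)\le\beta n+2\sigma$.*
2. *Let $0<\alpha<\beta$. For all large $n$ there is $A\in\mathbb R^{2n\times n}$ with $\kappa(A)\le\sigma$ such that every $\omega$-optimal diagonal $E$ satisfies $\kappa(EA)\ge\alpha n$.*

*Proof.* Let $x,y$ be orthonormal eigenvectors for the extreme eigenvalues of $G_*$. Applying Lemma 2.3 to $(x\pm y)/\sqrt2$ gives
$$\kappa(G_*)^{1/2}+\kappa(G_*)^{-1/2}\le\beta n+2\sigma.$$
Since $\kappa(EA)=\kappa(G_*)^{1/2}$, this proves part 1.

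For part 2, apply Lemma 2.4 to $S=\operatorname{Diag}(1,\alpha^2n^2)$, for which $\tau=\alpha n+(\alpha n)^{-1}$. $\square$

The next result shows that a large loss requires many surplus rows and many blocks. It also compares $G_*$ with $R=\sum_jP_j$, the Gram matrix obtained by simply orthonormalizing the rows of each block.

**Proposition 2.6.** *Let $A$ be $\sigma$-scalable and put $r=m-n$. Then*
$$\kappa(R)\le\sigma^2\min\{\ell,\sigma^2+r\},\qquad \kappa(G_*)\le\min\{\ell,1+r\}\,\kappa(R).$$

*Proof.* Take $H=\sum_jY_j\in\mathcal C$ with $I\preceq H\preceq\sigma^2I$. Then $Y_j\preceq\sigma^2P_j$, so $R\succeq\sigma^{-2}I$. Clearly $R\preceq\ell I$.

Obtain $\tilde Y_j\preceq P_j$ from $Y_j$ by truncating its eigenvalues at one. The matrix $Y_j^{1/2}H^{-1}Y_j^{1/2}$ is bounded above by both $Y_j$ and $I$. Taking its trace in an eigenbasis of $Y_j$ gives $\operatorname{tr}(H^{-1}Y_j)\le\operatorname{tr}\tilde Y_j$. Thus $\sum_j\operatorname{tr}\tilde Y_j\ge n$, and $\sum_j(P_j-\tilde Y_j)\succeq0$ has trace at most $r$. It follows that $R\preceq H+rI$, which proves the first bound.

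Now write $G_*=\sum_jX_j$ as in the definition of $\mathcal C$. By (2.1), the matrices $X_j^{1/2}(I-G_*^{-1})X_j^{1/2}$ are positive semidefinite and their traces sum to zero. Hence $X_j=X_j^{1/2}G_*^{-1}X_j^{1/2}\preceq I$. Therefore $X_j\preceq P_j$ and $G_*\preceq R$.

Condition (2.1) also gives $P_jG_*^{-1}P_j\preceq P_j$. This implies both $P_j\preceq G_*$ and $\operatorname{tr}(G_*^{-1}(R-G_*))\le r$. Thus $R\preceq\min\{\ell,1+r\}\,G_*$. $\square$

For $r=0$ this recovers the bound $\kappa(EA)\le\sigma^2$ of [12]. For $m=2n$, plain row normalization always gives a matrix with $\kappa=O(\sqrt n)$, whereas exact minimization of $\omega$ can give $\kappa=\Omega(n)$.

### 2.4 LSQR Iterations

Let $b=Ax^*\ne0$ and let $E$ be $\omega$-optimal. Let $x_k$ be the LSQR iterates for $EAx=Eb$, in exact arithmetic with $x_0=0$. These are the CG iterates for $G_*x=G_*x^*$, so they do not depend on the choice of optimal $E$. Write $\xi_k=x^*-x_k$.

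**Theorem 2.7 (Sharp worst-case iteration count).**

1. *If $A$ is $\sigma$-scalable, with any number of rows and any block structure, then for all $k\ge1$,*
$$\|E(b-Ax_{k+1})\|\le\exp\Big(-\frac{k^3}{(\beta n+\sigma k)^2}\Big)\,\|Eb\|.\tag{2.6}$$
2. *Let $0<\alpha<\beta$, and let $\varepsilon=\varepsilon_n\in(0,1/2]$ satisfy $L:=\log(1/\varepsilon)=o(n)$. For all large $n$ there are $A\in\mathbb R^{2n\times n}$ with $\kappa(A)\le\sigma$ and $x^*\ne0$ such that, under $\omega$-optimal diagonal scaling, each of*
$$\frac{\|E(b-Ax_k)\|}{\|Eb\|},\qquad\frac{\|b-Ax_k\|}{\|b\|},\qquad\frac{\|x^*-x_k\|}{\|x^*\|}\tag{2.7}$$
*exceeds $\varepsilon$ for all $k<\lfloor(\alpha n)^{2/3}L^{1/3}\rfloor$.*

*Consequently, for such $\varepsilon$, the worst-case number of iterations needed to bring the first ratio in (2.7) down to $\varepsilon$, over all $\sigma$-scalable $A$ with $n$ columns, is $(1+o(1))(\beta n)^{2/3}L^{1/3}$.*

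*Proof.* **Part 1.** Write $G=G_*$ and assume $\xi_{k+1}\ne0$. Put
$$r_i=G\xi_i,\qquad \eta_i=\|\xi_i\|_G^2=r_i^TG^{-1}r_i,\qquad d_i=\xi_i-\xi_{i+1}.$$
By Lemma A.1, the $r_i$ are orthogonal, the $d_i$ are $G$-orthogonal, and $\|d_i\|_G^2=\eta_i-\eta_{i+1}>0$ for $i\le k$.

For $1\le i\le k$ we have $r_i^TGd_i=\|r_i\|^2$ and $r_i^TGd_{i-1}=-\|r_i\|^2$. Bessel's inequality in the $G$-inner product gives
$$r_i^TGr_i\ge\|r_i\|^4\Big(\frac1{\eta_i-\eta_{i+1}}+\frac1{\eta_{i-1}-\eta_i}\Big).$$
Set $u_i=r_i/\|r_i\|$ and $y_i=\log(\eta_i/\eta_{i+1})$. Using $\coth y\ge1/y$, we obtain
$$\begin{aligned}(u_i^TGu_i)(u_i^TG^{-1}u_i)&\ge\frac1{1-e^{-y_i}}+\frac1{e^{y_{i-1}}-1}\\&=\frac12\coth\frac{y_i}2+\frac12\coth\frac{y_{i-1}}2\\&\ge\frac1{y_i}+\frac1{y_{i-1}}\ \ge\ \frac4{y_{i-1}+y_i}.\end{aligned}$$
Let $\Lambda=\log(\|\xi_0\|_G/\|\xi_{k+1}\|_G)$. Then $\sum_{i=1}^k(y_{i-1}+y_i)\le4\Lambda$. Lemma 2.3 and the convexity of $y^{-1/2}$ yield
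$$\beta n+\sigma k\ \ge\ \sum_{i=1}^k\frac2{\sqrt{y_{i-1}+y_i}}\ \ge\ \frac{k^{3/2}}{\sqrt\Lambda}.$$
This is (2.6).

**Part 2.** Put $p=\lfloor(\alpha n)^{2/3}L^{1/3}\rfloor$ and $\theta=e^{-L/p}$. The assumptions give $p\to\infty$, $p=o(n)$ and $L/p\to0$.

Let $\Sigma=(\theta^{|i-j|})_{i,j=1}^p\succ0$ and $S=\Sigma^{-1}$. Direct multiplication shows that $(1-\theta^2)S$ is tridiagonal, with off-diagonal entries $-\theta$ and diagonal $(1,1+\theta^2,\dots,1+\theta^2,1)$. Hence
$$\tau^2=\operatorname{tr}\Sigma\cdot\operatorname{tr}S=p\,\frac{2+(p-2)(1+\theta^2)}{1-\theta^2}\sim\frac{p^3}L\sim\alpha^2n^2.$$
Take $A$ from Lemma 2.4 and let $x^*=(\Sigma e_1,0)$. Then $G_*x^*=ce_1$. For $k<p$, the $k$-th Krylov space is therefore $\operatorname{span}\{e_1,\dots,e_k\}$.

The vector $(\theta^k\Sigma e_{k+1},0)$ agrees with $x^*$ in all coordinates beyond the $k$-th. It is also $G_*$-orthogonal to $e_1,\dots,e_k$. It thus equals $\xi_k$, and
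$$\|\xi_k\|_{G_*}=\theta^k\|\xi_0\|_{G_*}.\tag{2.8}$$
No column of $\Sigma$ is shorter than the first, so $\|\xi_k\|\ge\theta^k\|\xi_0\|$. Also $\|A\xi_k\|=\|\xi_k\|$, because $A^TA=I_p\oplus H'$. All three ratios in (2.7) are therefore at least $\theta^k>\theta^p=\varepsilon$.

**The last claim.** For the lower bound, let $\alpha\uparrow\beta$. For the upper bound, fix $\delta>0$ and take $k=\lceil(1+\delta)(\beta n)^{2/3}L^{1/3}\rceil$. Then $k=o(n)$, so $k^3/(\beta n+\sigma k)^2\ge L$ for large $n$. $\square$

Without scaling, Lemma A.1 shows that $\lceil\frac\sigma2\log\frac2\varepsilon\rceil$ iterations suffice for the matrices of part 2, for every consistent right-hand side. At high accuracy, the slowdown also occurs for typical right-hand sides.

**Corollary 2.8.** *In Theorem 2.7(2), assume also that $L/\log n\to\infty$. Then $A$ can be chosen so that, for standard Gaussian $x^*$, with probability $1-o(1)$, all three ratios in (2.7) exceed $\varepsilon$ for $(1-o(1))(\alpha n)^{2/3}L^{1/3}$ iterations.*

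*Proof.* Use the construction above with tolerance $n^4\varepsilon$. By (2.8) and the optimality of CG, every polynomial $\pi$ of degree less than $p$ with $\pi(0)=1$ has $\|\pi(G_*)\|>n^4\varepsilon$.

With probability $1-O(n^{-1/2})$, all coordinates of $x^*$ in a fixed orthonormal eigenbasis of $G_*$ have modulus at least $n^{-2}\|x^*\|$. For $k<p$ we have $\xi_k=\pi(G_*)x^*$ with $\pi$ as above, so $\|\xi_k\|>n^2\varepsilon\|x^*\|$. The other two ratios differ from this one by factors of at most $\kappa(A)\le\sigma$ and $\kappa(EA)=O(n)$. $\square$

**Remark 2.9.** Take $\sigma=3$, $n=10^6$, $p=10^4$ and $\theta^p=10^{-8}$. Then $\tau\approx2.33\cdot10^5$, and the three members of (2.5) are approximately $4.6\cdot10^4$, $8.8\cdot10^5$ and $9.9\cdot10^5$. Since $2\cdot2^{-28}<10^{-8}$, this gives the example in Section 1.1.

**Remark 2.10.** The examples do not rely on unequal row norms. Replace each row $a^T$ by $\lceil M\|a\|^2\rceil$ copies of $a^T/\|a\|$. This leaves $\mathcal C$ and $G_*$ unchanged, and the new condition number tends to $\kappa(A)$ as $M\to\infty$.

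A subsequent Jacobi scaling need not help either. Since $\operatorname{tr}G_*=n$, an orthogonal change of the unknowns makes all diagonal entries of $G_*$ equal to one.

## 3 Explicit Formulae for Left-Sided Block Diagonal Preconditioning

We now turn to the open question in [10]. The answer changes between two and three blocks.

### 3.1 Two Blocks

**Theorem 3.1.** *Let $\ell=2$, let $P_0$ be the orthogonal projector onto $V_0=V_1\cap V_2$, and let $\bar A_j^T=Q_jR_j$ be thin QR factorizations. Then $G_*=P_1+P_2-P_0$, and*
$$E_j=\Big(I-\big(1-\tfrac1{\sqrt2}\big)Q_j^TP_0Q_j\Big)R_j^{-T},\qquad j=1,2,$$
*is a nonsingular solution of (1.1). It also minimizes $\kappa(EA)$.*

*Proof.* The matrix $Q_j^TP_0Q_j$ is an orthogonal projector. Hence $E_j$ is nonsingular and $(E_j\bar A_j)^TE_j\bar A_j=P_j-\frac12P_0$. The resulting Gram matrix is $G=P_1+P_2-P_0$.

Let $U_0,U_1,U_2$ be orthonormal bases of $V_0$, $V_1\cap V_0^\perp$ and $V_2\cap V_0^\perp$. Then $U=[U_0\ U_1\ U_2]$ is square and nonsingular, and $G=UU^T$. Therefore
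$$U^T(I-G^{-1})U=U^TU-I.$$
The only possibly nonzero blocks on the right are $U_1^TU_2$ and its transpose. Thus the form $I-G^{-1}$ vanishes on $V_1$ and on $V_2$, which is (2.3).

Let $c=\|U_1^TU_2\|<1$. The extreme eigenvalues of $G$ are $1\pm c$, so we may assume $c>0$. Choose principal unit vectors $u\in\operatorname{range}U_1$ and $v\in\operatorname{range}U_2$ with $P_2u=cv$ and $P_1v=cu$. Then $x=u-cv$ is orthogonal to $V_2$, and $y=v-cu$ is orthogonal to $V_1$.

Every positive definite $H\in\mathcal C$ thus satisfies $x^THy=0$, and so $\|x+y\|_H=\|x-y\|_H$. It follows that
$$\kappa(H)\ge\frac{\|x-y\|^2}{\|x+y\|^2}=\frac{1+c}{1-c}=\kappa(G).\qquad\square$$

### 3.2 Three Blocks

Call a number *$N$-explicit* if it lies in the last field of a finite tower starting at $\mathbb Q$, where each step adjoins all roots of either

- a binomial $x^q-a$, with $q$ arbitrary, or
- a polynomial of degree less than $N$,

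with coefficients in the preceding field. This allows nested radicals and QR and Cholesky factorizations. It also allows the eigenvalues, singular values and spectral projectors of previously computed matrices of order less than $N$.

#### 3.2.1 The Construction

Fix $d\ge4$. For integers $a_1,\dots,a_{d-1}\ge2$, put
$$t_k=\frac{2a_k}{a_k^2+1},\qquad c_k=\frac{a_k^2-1}{a_k^2+1},\qquad T=\sum_{k=1}^{d-1}t_ke_ke_{k+1}^T,\qquad C=\operatorname{Diag}(1,c_1,\dots,c_{d-1}).$$
Since $t_k^2+c_k^2=1$, the nonsingular rational matrix
$$B=\begin{bmatrix}I&0\\T^T&C\end{bmatrix}\quad\text{satisfies}\quad BB^T=\begin{bmatrix}I&T\\T^T&I\end{bmatrix}.$$
Let $\zeta_1=1$ and $\zeta_{2,3}=(-3\pm4\mathrm i)/5$, and set $D_j=[\,I\ \ \zeta_jI\,]B$. Define $\bar A_j$ as the real form of $D_j$, under the map
$$X+\mathrm iY\mapsto\begin{bmatrix}X&-Y\\Y&X\end{bmatrix}.$$
This gives $A\in\mathbb Q^{6d\times4d}$ of full column rank, with three blocks of rank $2d$.

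Finally, define rational functions of $x$ by $p_1=1+x$, $h_1=2x$ and
$$p_{k+1}=2-\frac{t_k^2}{h_k},\qquad h_{k+1}=2-t_k^2\Big(\frac2{h_k}-\frac1{p_k}\Big).\tag{3.1}$$

**Lemma 3.2.** *Suppose that all $a_k$ exceed a threshold depending only on $d$. Then (1.1) has a nonsingular solution, and the field generated by the entries of $G_*$ contains a zero of $h_d$.*

*Proof.* For $z\in\mathbb R^d$, let
$$W(z)=\begin{bmatrix}I+\operatorname{Diag}(z)&T\\T^T&I-\operatorname{Diag}(z)\end{bmatrix}.$$
The set $\{z:W(z)\succ0\}$ is bounded and contains $0$. Let $z$ maximize $\det W(z)$ on it, and write $W=W(z)$.

Up to a permutation, $W$ is the direct sum of the scalars $1-z_1$ and $1+z_d$ and the blocks
$$\begin{bmatrix}1+z_k&t_k\\t_k&1-z_{k+1}\end{bmatrix},\qquad 1\le k<d.$$
The two $d\times d$ diagonal blocks of $W^{-1}$ are therefore diagonal matrices, and stationarity says that they are equal. Thus
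$$W^{-1}=\begin{bmatrix}Y&X\\X^T&Y\end{bmatrix},\qquad 2z_k+\frac{t_{k-1}^2}{1+z_{k-1}}=\frac{t_k^2}{1-z_{k+1}}\quad(1\le k\le d),\tag{3.2}$$
where the terms involving $t_0$ and $t_d$ are zero.

By induction on $k$ in (3.1), $p_k(z_1)=1+z_k>0$, and $h_k(z_1)$ is the common value of the two sides of the $k$-th equation in (3.2). This value is positive for $k<d$ and zero for $k=d$. Hence $h_d(z_1)=0$.

The points $\zeta_j$ are not collinear. There are therefore unique Hermitian matrices $K_j$, depending linearly on $(Y,X)$, such that
$$\sum_jK_j=Y,\qquad\sum_j\zeta_jK_j=X.$$
For $(Y,X)=(I,0)$ they are $\frac38I$, $\frac5{16}I$ and $\frac5{16}I$. Hadamard's inequality gives
$$\prod_k(1-z_k^2)\ge\det W\ge\det W(0)=\prod_k(1-t_k^2).$$
So $W\to I$ as $T\to0$, and all $K_j$ are positive definite once the $a_k$ are large.

Put $G=\sum_jD_j^*K_jD_j=B^TW^{-1}B$, which is real. Since $|\zeta_j|=1$,
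$$D_j(I-G^{-1})D_j^*=[\,I\ \ \zeta_jI\,]\,(W(0)-W)\,[\,I\ \ \zeta_jI\,]^*=0.$$
Real forms preserve products, adjoints and positive definiteness. Taking $E_j$ to be the real form of $K_j^{1/2}$ thus gives a nonsingular solution of (2.3), with $G_*=G\oplus G$. Finally, $1+z_1$ is the first entry of $BG^{-1}B^T$. $\square$

#### 3.2.2 The Galois Group

Let $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$. Let $\Phi_k$ and $\Psi_k$ be the numerators of $h_k$ and $p_k$ in lowest terms.

**Lemma 3.3.** *The integers $a_k$ can be chosen above any given threshold so that $\Phi_d$ has degree $F_{d+1}$, is separable, and has a Galois group over $\mathbb Q$ that contains the alternating group on its roots.*

*Proof.* We choose $a_1,a_2,\dots$ in turn and maintain three properties:

(a) $\Phi_k\Psi_k$ is squarefree, $\deg\Phi_k=F_{k+1}$ and $\deg\Psi_k=F_k$;

(b) $1/h_k$ and $1/p_k$ are finite at $x=\infty$;

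(c) $\Phi_k$ is irreducible if $k=3$, and its Galois group contains the alternating group if $k\ge4$.

They hold for $k=1$. Assume that they hold for $k$, and regard $y=t_k^2$ as a variable.

*Degrees.* By (a) and (b), we can write
$$\frac1{h_k}=\frac U{\Phi_k},\qquad\frac2{h_k}-\frac1{p_k}=\frac V{\Phi_k\Psi_k}$$
in lowest terms, with each numerator of degree at most that of its denominator. For $y\ne0$, up to constant factors,
$$\Psi_{k+1}=2\Phi_k-yU,\qquad\Phi_{k+1}=2\Phi_k\Psi_k-yV.\tag{3.3}$$
At $y=0$ these polynomials are squarefree, of degrees $F_{k+1}$ and $F_{k+2}$. The same is therefore true for all but finitely many $y$.

A common root must satisfy $1/h_k=1/p_k=2/y$. Since $h_k\ne p_k$, this excludes only finitely many further $y$. Thus (a) and (b) persist for all large $a_k$.

*The group over $\mathbb Q(y)$.* The second polynomial in (3.3) is linear in $y$ with coprime coefficients, so it is irreducible over $\mathbb Q(y)$. Its Galois group $\Gamma$ is transitive on the $F_{k+2}$ roots. By Lemma A.2 at $y=0$, $\Gamma$ contains the Galois group $\Gamma_0$ of $\Phi_k\Psi_k$.

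For $k\ge3$, we claim that $\Gamma_0$ contains the alternating group on the roots of $\Phi_k$, acting trivially on the roots of $\Psi_k$.

- If $k=3$, then $\Gamma_0\subseteq S_3\times S_2$ has order divisible by three. It therefore contains a 3-cycle on the roots of $\Phi_3$.
- If $k\ge4$, the subgroup fixing all roots of $\Psi_k$ is normal, of index at most $F_k!<F_{k+1}!/2$. Its image in the Galois group of $\Phi_k$ is a nontrivial normal subgroup, and Lemma A.3(1) applies.

Since $F_{k+1}>F_{k+2}/2$, the supports of any two $\Gamma$-conjugates of this alternating group intersect. By transitivity the supports cover all roots. Lemma A.3(2) shows that $\Gamma$ contains the full alternating group.

*Specialization.* Substitute $y=(2a/(a^2+1))^2$. The extension $\mathbb Q(a)/\mathbb Q(y)$ has degree four. If $k=2$, the cubic $\Phi_3$ remains irreducible over $\mathbb Q(a)$. If $k\ge3$, the group over $\mathbb Q(a)$ has index at most four in $\Gamma$, so it still contains the alternating group by Lemma A.3(1). By Lemma A.2, arbitrarily large integers $a=a_k$ preserve this group. This proves (c). $\square$

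**Theorem 3.4 (No explicit formula for three blocks).** *Let $d\ge4$ and $N=F_{d+1}$. There is $A\in\mathbb Q^{6d\times4d}$, with three blocks of $2d$ rows, such that (1.1) has a nonsingular solution, but every solution $E$ has an entry that is not $N$-explicit. In particular, there is no solution in radicals.*

*Proof.* Choose $A$ by Lemmas 3.2 and 3.3. Suppose that all entries of an optimal $E$ are $N$-explicit. Concatenating their towers gives one tower whose last field contains them all. That field contains the entries of
$$G_*=\frac{n\,(EA)^TEA}{\operatorname{tr}((EA)^TEA)},$$
and hence a root of $\Phi_d$.

Let $\Gamma_i$ be the Galois group of $\Phi_d$ over the $i$-th field of the tower. Each step is a Galois extension, so $\Gamma_{i+1}$ is normal in $\Gamma_i$. The quotient $\Gamma_i/\Gamma_{i+1}$ is a quotient of the Galois group of that step. It is thus solvable or of order at most $(N-1)!$.

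If $\Gamma_i$ contains the alternating group, it has neither property, because $N\ge5$. Hence $\Gamma_{i+1}$ is nontrivial, and it contains the alternating group by Lemma A.3(1). By induction, $\Phi_d$ is irreducible over the last field. This contradicts the existence of a root there. $\square$

With $n=4d$, the threshold $N$ has order $\big((1+\sqrt5)/2\big)^{n/4}$. Thus no finite composition of the factorizations listed above, applied to matrices of order polynomial in $n$, solves all three-block problems.

## 4 Conclusion

We studied left-sided $\omega$-optimal preconditioning for overdetermined matrices. In the worst case it turns a bounded condition number into one of order $n$. At fixed tolerance, it can turn a bounded LSQR iteration count into one of order $n^{2/3}$. The single constant $\beta$ determines the leading term of both losses. A closed form exists for two blocks, while for three blocks radicals and roots of subexponential degree do not suffice.

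These are worst-case results, and they do not conflict with the experiments in [10], which concern square systems. We have not determined the sharp constants in terms of $\ell$ or $m-n$, nor the exact algebraic degree of the general three-block problem.

## A Technical Results from the Literature

**Lemma A.1** ([11, 18] and the standard Chebyshev estimate). *Let $M$ have full column rank and let $G=M^TM$. In exact arithmetic and starting at zero, LSQR for $Mx=Mx^*$ and CG for $Gx=Gx^*$ have the same iterates. The iterate $x_k$ minimizes $\|x^*-x\|_G$ over $\operatorname{span}\{Gx^*,\dots,G^kx^*\}$. With $\xi_k=x^*-x_k$:*

1. *The vectors $G\xi_k$ are mutually orthogonal.*
2. *The steps $\xi_k-\xi_{k+1}$ are mutually $G$-orthogonal, are nonzero while $\xi_k\ne0$, and have squared $G$-norm $\|\xi_k\|_G^2-\|\xi_{k+1}\|_G^2$.*
3. *$\|\xi_k\|_G\le2\big(\frac{\kappa(M)-1}{\kappa(M)+1}\big)^k\|\xi_0\|_G$.*

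**Lemma A.2** (Specialization and Hilbert's irreducibility theorem [19, Chapter 3]). *Let $f\in\mathbb Q(y)[x]$ be separable, with Galois group $\Gamma$. Let $y_0\in\mathbb Q$ be such that $f(x,y_0)$ is defined, separable and of the same degree. Then, for a suitable labeling of the roots, its Galois group is a subgroup of $\Gamma$. Equality holds for infinitely many positive integers $y_0$.*

**Lemma A.3** (Standard facts on permutation groups).

1. *For $N\ge5$, every nontrivial normal subgroup of the alternating or symmetric group of degree $N$ contains the alternating group. The alternating group has no proper subgroup of index less than $N$.*
2. *The alternating groups on two intersecting finite sets, each with at least three elements, generate the alternating group on their union.*
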